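\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\gcnf}{$G_{pos}(\textrm{POS CNF})$}
\newcommand{\gdnf}{$G_{pos}(\textrm{POS DNF})$}
\newcommand{\dfn}[1]{\textbf{\textit{#1}}}
\tikzset{wall/.style={line width=1.8pt,shorten <=1.6pt,shorten >=1.6pt}}

\title{A Simpler Proof that Quoridor is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quoridor is a board game in which two pawns race across a grid while the players obstruct them with walls. Deciding whether a given player can force a win from a given position on an $n\times n$ board is PSPACE-complete. This was proved by Drop, Rin and van der Velde, and independently by Carboni and Muscillo, who gave a shorter reduction from Hex on planar graphs. We give a simpler proof whose only outside ingredient is the hardness of Schaefer's positive formula game. It needs no planar source problem, graph drawing algorithm, crossover gadget or interaction between the pawns. The board is tiled with copies of one $4\times4$ block, and the reduction is verified by counting the steps that one pawn takes in the wrong direction.
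\end{abstract}

\section{Introduction}

Quoridor, a game by Mirko Marchesi, appeared in 1997. Each player tries to bring a pawn to the far side of a square board, and may spend a turn placing a wall instead of moving. Demaine and Hearn~\cite{DH} listed the complexity of the game as an open problem, and two proofs of PSPACE-completeness appeared in 2026.

Drop, Rin and van der Velde~\cite{DRV} reduce from a formula game of Schaefer~\cite{Schaefer}. Clauses and variables become corridors that cross, so White must be kept from turning at the wrong crossing. Black does this by standing on the crossing and forcing her to jump over him. Much of their construction serves to ensure that he always arrives there first.

Carboni and Muscillo~\cite{CM} give the simplest earlier proof that we know of, and it also covers three related games. They avoid crossings by starting from Reisch's theorem that Hex on planar graphs is PSPACE-complete~\cite{Reisch}, which leaves the work of reaching the plane to Reisch's reduction. They then lower the degrees of the graph, compute an orthogonal drawing~\cite{TT}, and assemble it from two kinds of corridor, their turns, a switch between the kinds, a parity correction, a vertex gadget and a junction gadget.

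We go back to Schaefer's game and let the corridors cross at ordinary junctions. White may turn wherever she likes, but the distances are chosen so that a wrong turn loses the race. This removes the pawn tactics of~\cite{DRV}, and also Reisch's theorem, the degree reduction and the drawing algorithm used in~\cite{CM}. One lemma about a $4\times4$ block replaces the collections of wall gadgets in both papers. The position is specified by coordinates, and no step of the proof depends on a figure.

Several ideas are borrowed. From~\cite{DRV} come the rectangular arrangement of the formula, exits that a single wall opens or closes, corridors protected by perpendicular walls, and bundles of parallel passages sized against a player's wall supply. From~\cite{CM} comes the use of Black's pawn as a clock in a corridor of its own. Blocking a route at the last moment to force a retreat is used in~\cite{DRV} and is the theme of the Canadian traveller problem~\cite{PY,BS}. Our contributions are the choice of distances and the uniform block.

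The rules are in Section~\ref{sec:rules} and the statements in Section~\ref{sec:results}. Section~\ref{sec:prelim} introduces the block, Section~\ref{sec:proof} gives the reduction, and Section~\ref{sec:disc} adds some remarks.

\subsection{Game rules}\label{sec:rules}

The board is $[0,n]^2$, divided into unit squares, each named by its lower left corner. A \emph{rank} is a horizontal line of squares and a \emph{file} is a vertical one. White (she) and Black (he) each have one pawn and a supply of walls. White wins when her pawn reaches the top rank, and Black wins when his reaches the bottom rank. Endless play is a win for neither.

On each turn a player either moves their pawn or places a wall. A pawn \emph{steps} one square north, south, east or west, and never through a wall. There are also rules for jumping over an adjacent pawn (see~\cite{DRV}), but our pawns will never be adjacent.

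A \emph{wall} is a horizontal or vertical segment of length~2 whose midpoint is an integer point in the interior of the board. Two walls \emph{conflict} if they overlap in a unit segment or have the same midpoint. They may touch in any other way; in particular, a wall may pass between the ends of two others. A new wall must conflict with no existing wall and must leave each pawn a path to its goal rank. Walls are permanent.

\subsection{Results}\label{sec:results}

A \emph{position} consists of an explicitly given $n\times n$ board with its walls and pawns, the two remaining supplies, and the player to move. The decision problem \textsc{Quoridor} asks whether White has a winning strategy from a given position.

\begin{maintheorem}[\cite{DRV,CM}]
\textsc{Quoridor} is PSPACE-complete.
\end{maintheorem}

In Schaefer's game, Players~I and~II take turns choosing previously unchosen variables of a formula~$A$ without negations, until none remain. Player~I starts. Variables chosen by~I become true, those chosen by~II become false, and I wins exactly when $A$ ends up true. The game is called \gcnf\ or \gdnf\ according to the normal form of~$A$. The one result we import is that deciding the winner of \gcnf\ is PSPACE-complete~\cite{Schaefer}.

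We use the DNF version, whose hardness follows at once. Given a CNF, take a new variable~$z$ and turn each clause into the conjunction of~$z$ with that clause's variables. On the disjunction of these terms, Player~I must open with~$z$ or lose. Player~II then has exactly the task of the first player in the CNF game, and PSPACE is closed under complement.

Membership in PSPACE is shown essentially as in~\cite{DRV}.

\begin{theorem}\label{thm:in}
\textsc{Quoridor} is in PSPACE.
\end{theorem}

\begin{proof}
Suppose White can force a win, and let her always minimize the number of moves she still needs against the best defense. That number falls with every move by either player, so no position repeats. Walls have distinct midpoints, so a play passes through at most $n^2$ arrangements of walls, and each accounts for at most $2n^4$ positions of the play. Hence White wins within $2n^6$ moves. A depth-first search of the game tree to that depth uses polynomial space.
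\end{proof}

\begin{theorem}\label{thm:hard}
\textsc{Quoridor} is PSPACE-hard.
\end{theorem}

Our reduction never produces a drawn position, so it also yields the stronger form of the result stated in~\cite{DRV}.

\begin{corollary}\label{cor:nodraw}
\textsc{Quoridor} remains PSPACE-complete on positions from which one of the two players can force a win.
\end{corollary}

\section{Preliminary constructions and definitions}\label{sec:prelim}

\subsection{Blocks and links}

Let $n\equiv1\pmod 5$. The squares $(5a,5b)$, for integers $a$ and $b$, are \dfn{junctions}, and the four squares between two neighboring junctions form a \dfn{link}. The remaining squares form $4\times4$ \dfn{blocks}. Surround each block with a \dfn{fence} of eight walls, and give it four \dfn{spokes}, which are walls from its center to the middles of its sides.

For each link, fix one block beside it, which we call the link's block. Take rotated and shifted coordinates in which the block is $[0,4]^2$ and the link is $[0,4]\times[4,5]$. The link's spoke is $\{2\}\times[2,4]$, and its \dfn{bar} is the wall $\{2\}\times[3,5]$, which would cut the link into two dead ends. We give each link one of four types by altering only its spoke (Fig.~\ref{fig:block}).
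\begin{itemize}
\item For an \dfn{open} link, keep the spoke.
\item For a \dfn{closed} link, replace the spoke by the bar.
\item For a \dfn{door}, rotate the spoke about its midpoint to $[1,3]\times\{3\}$.
\item For a \dfn{gate}, remove the spoke.
\end{itemize}
Whatever types are chosen, no two of the resulting walls share a midpoint or a unit segment. The fences confine the pawns to junctions and links.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.55]
\foreach \s/\lab in {0/open,6/closed,12/door,18/gate}{
  \begin{scope}[shift={(\s,0)}]
    \fill[gray!15] (0,0) rectangle (4,4);
    \draw[gray!60,very thin] (0,0) grid (4,5);
    \foreach \y in {0,2,4,5}{\draw[wall] (0,\y)--(2,\y); \draw[wall] (2,\y)--(4,\y);}
    \foreach \x in {0,4}{\draw[wall] (\x,0)--(\x,2); \draw[wall] (\x,2)--(\x,4);}
    \draw[wall] (2,0)--(2,2);
    \node[anchor=base] at (2,-1) {\lab};
  \end{scope}}
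\draw[wall,red] (2,2)--(2,4);
\draw[wall,red] (8,3)--(8,5);
\draw[wall,red] (13,3)--(15,3);
\end{tikzpicture}
\caption{A link (white squares) and its block (gray squares), in each of the four types.}
\label{fig:block}
\end{figure}

To \dfn{close} a door or gate during play is to place its bar. To \dfn{secure} a gate is to put its spoke back. A secured gate can never be closed, since the spoke and the bar overlap.

\begin{lemma}\label{lem:block}
The following hold throughout play.
\begin{enumerate}
\item[(a)] The only new walls that can obstruct a pawn are the bars of doors and gates.
\item[(b)] The bar of a door conflicts with no other wall on the board.
\item[(c)] Until a wall is added with its midpoint in a gate's block, neither the spoke nor the bar of that gate conflicts with a wall on the board.
\end{enumerate}
\end{lemma}

\begin{proof}
The midpoint $p$ of a new wall lies in exactly one block, boundary included. If $p$ is interior to the block, the wall stays within the fence and obstructs no pawn. Suppose $p$ is on the boundary. The wall cannot overlap the fence, so $p$ is not a corner and the wall is perpendicular to the side containing~$p$. As $p$ is not the midpoint of a fence wall either, it is the middle of that side. The spoke ending at $p$ must then be out of its place, and the new wall is the bar of a door or gate. This proves~(a).

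Thus every new wall either stays within its own block or is a bar, which gives~(c), because the bar of one link conflicts with neither the bar nor the spoke of another. For~(b), the only wall within a block that conflicts with a link's bar is that link's spoke. At a door the spoke cannot be placed, since the rotated spoke occupies its midpoint.
\end{proof}

\subsection{Barriers}

A \dfn{corridor} is a path of junctions and open links. Let $p$ be a junction on a horizontal (vertical) corridor, and let $r\ge2$. We build a \dfn{barrier} of size~$r$ at~$p$ as follows. The link going east (north) from $p$ becomes a door, and so do the next $r-1$ parallel links to its north (east). The links joining corresponding ends of consecutive doors become open. The result is a ladder with $r$ doors as rungs and two open \dfn{rails} (Fig.~\ref{fig:barrier}).

We number the doors starting from the corridor, and call the junctions at the ends of the first door the \dfn{entrances}. A barrier can be crossed unless all $r$ doors are closed, in which case it is \dfn{shut}.

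\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.7]
\draw[thick] (-3,0)--(0,0)--(0,3);
\draw[thick] (4,0)--(1,0)--(1,3);
\foreach \y in {0,1,2,3}{
  \draw[thick,red,densely dashed] (0,\y)--(1,\y);
  \fill (0,\y) circle (2.5pt); \fill (1,\y) circle (2.5pt);}
\foreach \x in {-2,-1,2,3}{\fill (\x,0) circle (2.5pt);}
\node[below] at (0,-.1) {$p$};
\end{tikzpicture}
\caption{A barrier of size 4. Dots are junctions, solid lines are open links, and dashed lines are doors.}
\label{fig:barrier}
\end{figure}

\section{Proof}\label{sec:proof}

Let $A=T_1\lor\dots\lor T_c$ be a positive DNF formula in the variables $x_1,\dots,x_v$, with $v\ge1$. By repeating a term we may assume $c\ge2$. Put $r=v+1$.

\subsection{Proof outline}

White must cross a maze from southwest to northeast (Fig.~\ref{fig:maze}). Black's pawn is a clock, set so that she can afford to travel $r$ units of distance backward, meaning south or west, but not $r+1$. The maze has a column for each term, a row for each variable, and extra rows $0$ and~$r$ at the bottom and top. The exit from row~$j$ costs $j$ units of backward travel. For $1\le j\le v$ this exit has a gate, and the players begin by playing the formula game on the gates.

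Black has enough walls to shut one barrier, but not two. White cannot enter a variable's row while he still has this option, because he would send her back $r$ units. So she chooses a column and heads for row~$r$. For each variable $x_j$ of that column's term, Black can stop her $r-j$ units beyond row~$j$. She then has just enough time to leave by row~$j$, and by no other. In effect White names a term, Black names one of its variables, and that variable's gate decides the race.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.28,font=\small]
\draw[gray,dashed] (5,33)--(36,33);
\node[right] at (36,33) {top rank};
\foreach \i in {1,2,3}{
  \draw[thick] (8*\i,0)--(8*\i,32);
  \node[below] at (8*\i,-.9) {$T_{\i}$};}
\foreach \j in {0,1,2,3,4}{
  \draw[thick] (8,8*\j)--(32,8*\j);
  \node[left] at (6.8,8*\j) {row \j};}
\foreach \j in {1,2,3,4}{
  \draw[thick] (32,8*\j)--(32,7*\j)--(33,7*\j);
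  \node[right] at (33.3,7.5*\j) {ramp \j};}
\draw[thick,->] (33,0)--(33,33);
\foreach \x in {12,20,28}{\foreach \y in {8,16,24}{
  \fill[red] (\x-.4,\y-.4) rectangle (\x+.4,\y+.4);}}
\foreach \x/\y in {8/11,8/18,16/18,16/25,24/11,24/25}{
  \fill[red] (\x-.4,\y-.4) rectangle (\x+.4,\y+.4);}
\foreach \j in {1,2,3}{
  \draw[thick,blue,fill=white] (32,8*\j) circle (.4);
  \node[above] at (31.4,8*\j+.2) {$x_{\j}$};}
\node[circle,draw,fill=white,inner sep=1pt] at (8,0) {\scriptsize W};
\end{tikzpicture}
\caption{The maze for $(x_1\land x_2)\lor(x_2\land x_3)\lor(x_1\land x_3)$, with corridor lengths to scale. Squares mark barriers, small circles mark gates, and W is White's pawn. Black's corridor is not shown.}
\label{fig:maze}
\end{figure}

\subsection{Proof details}

\subsubsection{Position construction and terminology}

A \dfn{unit} is $u=30r$ steps, which is $6r$ times the distance between neighboring junctions. Put
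\[
X=2r(c+1),\qquad D=(2rc+2r^2+2)\,u,\qquad L=D+(2r+1)\,u,\qquad n=3L+1.
\]
We describe the \dfn{maze} in coordinates measured in units. The origin is the junction in the westernmost file that lies $2r^2+1$ units below the top rank. The maze has the following corridors.
\begin{itemize}
\item \dfn{Column} $i$, for $1\le i\le c$, runs from $(2ri,0)$ to $(2ri,2r^2)$.
\item \dfn{Row} $j$, for $0\le j\le r$, runs from $(2r,2rj)$ to $(X,2rj)$.
\item \dfn{Ramp} $j$, for $1\le j\le r$, starts at the east end of row~$j$ and runs $j$ units south, then one unit east.
\item The \dfn{final corridor}, on which all ramps end, runs from $(X+1,0)$ to the \dfn{goal} $(X+1,2r^2+1)$.
\end{itemize}
For each variable $x_j$ we make three changes, using barriers of size~$r$.
\begin{itemize}
\item The first link of ramp $j$ becomes a gate, the \dfn{gate of $x_j$}.
\item For every $i$ with $1\le i\le c$, row $j$ gets a barrier at $(2ri+r,\,2rj)$.
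\item For every term $T_i$ containing $x_j$, column $i$ gets a \dfn{barrier for $x_j$} at $(2ri,\,2rj+r-j)$.
\end{itemize}
A barrier measures at most $1/6$ of a unit in each direction, so it meets no other barrier and no corridor but its own.

White's pawn starts at $(2r,0)$. Black's pawn starts in the westernmost file, $L$ steps above the bottom rank, and a straight corridor leads from it down to that rank. All links not yet mentioned are closed. White has $r-1$ walls, Black has $2r-1$, and White is to move.

\begin{proposition}\label{prop:basic}
The position can be constructed in polynomial time, and both pawns have paths to their goal ranks. In any play from it, the pawns are never adjacent and Black's path of $L$ steps cannot be obstructed. If White reaches the top rank having taken $b$ \dfn{backward} (south or west) steps, she has taken exactly $D+2b$ steps in all.
\end{proposition}

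\begin{proof}
The construction is explicit and $n=O(r^2(c+r))$. White has a path along column~1, row~$r$, ramp~$r$ and the final corridor. Black's corridor is $2r$ units west of the maze and not connected to it, and Lemma~\ref{lem:block}(a) keeps it passable. White can arrive on the top rank only at the goal, which lies $2rc+1$ units east and $2r^2+1$ units north of her start. Her north and east steps therefore outnumber her backward steps by exactly~$D$.
\end{proof}

\subsubsection{Stages of play}

The winner of the formula game plays in two stages, first setting the gates and then racing. Nothing is assumed about the opponent's moves. Turns are counted separately for each player.

\begin{lemma}\label{lem:gates}
If Player~I wins the formula game on $A$, then White can secure the gates of all variables of some term. If Player~II wins, then Black can close the gate of some variable in every term. In either case this takes at most the first $v$ turns, and the player makes no other moves meanwhile.
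\end{lemma}

\begin{proof}
The player follows the winning strategy in an imagined play of the formula game. When it calls for $x_j$, White secures (Black closes) the gate of~$x_j$. If the opponent places a wall whose midpoint is in the block of an unchosen variable's gate, this counts as choosing that variable. Any other move by the opponent counts as choosing an arbitrary unchosen variable. The imagined play ends in a win within $v$ turns, which leaves the gates as claimed.

It remains to check that the player's walls are legal. Different gates have different blocks, so the blocks of unchosen variables are untouched, and Lemma~\ref{lem:block}(c) rules out conflicts. The opponent has closed at most $v<r$ doors, so no barrier is shut. White is within $v$ steps of her start, and hence still has the path through column~1 and row~$r$, which uses no gate.
\end{proof}

\begin{lemma}\label{lem:white}
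If Player~I wins the formula game on $A$, then White has a winning strategy.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gates}, White secures the gates of some term $T_i$. She then walks along row~0, column~$i$, row~$r$, ramp~$r$ and the final corridor. At each barrier she follows the near rail, trying the doors in order. Once through a door, she returns to the corridor along the far rail.

This route fails only if she finds every door closed at the barrier for some variable $x_j$ of~$T_i$. In that case she returns along the near rail, goes $r-j$ units south, and follows row~$j$, ramp~$j$ and the final corridor. The gate of $x_j$ is secured. She closes no doors herself, and Black's $2r-1$ walls cannot shut two barriers, so this second route succeeds.

Outside barriers she travels backward $r$ units on the first route, and $(r-j)+j=r$ units on the second. Inside barriers, each door that she finds closed costs at most seven backward steps: two to back out of it and five along a rail. Fewer than $2r$ doors are ever closed, so $b<ru+14r$. Including the first stage, she needs at most
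\[
v+D+2b\;<\;D+2ru+29r\;<\;L
\]
turns. Black needs at least $L$, so White wins.
\end{proof}

\begin{lemma}\label{lem:black}
If Player~II wins the formula game on $A$, then Black has a winning strategy.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gates}, Black closes a gate in every term. This is done before White can reach any barrier. Call a barrier \emph{critical} if it lies on a row, or if it is a column barrier for a variable whose gate Black has closed. Every column has a critical barrier. Until White crosses one, she is therefore confined to row~0, the part of each column below its lowest critical barrier, and the stretches of row leading from those parts to the nearest row barriers. In particular, she cannot reach a ramp.

Black now walks down his corridor. If White never reaches an entrance of a critical barrier, he wins. The first time she does, he pauses to close that barrier's remaining doors in order, and then walks on. The $k$th door is closed within $k$ of his turns, whereas White needs more than $k$ steps to pass it, so she does not get through.

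These walls cause no conflict, by Lemma~\ref{lem:block}(b). They also leave White a path. She has fewer than $r$ walls, so no other barrier is ever shut. She can thus return to row~0 and, as $c\ge2$, reach row~$r$ and its ramp by a column that avoids this barrier. Black uses at most $v+r=2r-1$ walls in total, and he needs fewer than $L+2r$ turns to finish.

To reach the goal, White must still descend some ramp $k\ge1$, which takes $ku$ backward steps. We claim that her total is $b\ge(r+1)u-5$.
\begin{itemize}
\item Suppose the shut barrier is on a row. The stretch of row between it and the column she came from is at least $ru-5$ steps long and is now a dead end. She walks it in both directions, once westward. With the ramp, this gives the claim.
\item Suppose it is a column barrier for $x_j$. She must first go $r-j$ units south to row~$j$. The gate of $x_j$ is closed, so $k\ne j$. If $k>j$, she travels at least $(r-j)+k\ge r+1$ units backward. If $k<j$, getting from row~$j$ down to row~$k$ alone takes at least $2r\ge r+1$ units.
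\end{itemize}
By Proposition~\ref{prop:basic}, White needs at least
\[
D+2(r+1)u-10\;=\;L+30r-10\;>\;L+2r
\]
turns, so Black wins.
\end{proof}

One of the two players wins the formula game. Proposition~\ref{prop:basic} and Lemmas~\ref{lem:white} and~\ref{lem:black} therefore give a polynomial-time reduction from \gdnf\ to \textsc{Quoridor} that produces no drawn position. This proves Theorem~\ref{thm:hard}. With Theorem~\ref{thm:in}, the main theorem and Corollary~\ref{cor:nodraw} follow. \hfill$\qed$

\section{Discussion}\label{sec:disc}

We have treated the wall supplies as part of the position. One may instead ask, as suggested in~\cite{DRV}, that each player start on an empty board with $s=\lfloor 10n^2/81\rfloor$ walls. A padded version of our position can arise in that game. The maze and Black's corridor lie well inside the western third of the board, so the blocks farther east can be deleted without affecting the proof. At most $36L^2/25$ walls remain, and the cleared area has room for $3L^2$ horizontal walls. The number of walls that should be on the board is $2s-(3r-2)$, about $20L^2/9$, so we can make up the difference in the cleared area.

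To reach the padded position, the players walk their pawns into place and then lay the walls in any order. A player with nothing to do steps back and forth. Each wall is legal because the full set of walls leaves both pawns a path. If the parity of the turns requires it, Black's pawn ends one square higher, for which the inequalities in Lemmas~\ref{lem:white} and~\ref{lem:black} have room.

Since the pawns never meet, our hardness proof does not depend on the jumping rule. It therefore applies unchanged to Maze Attack, the variant without jumps, whose hardness was first shown in~\cite{CM}. That paper also handles Pinko Pallino and Blockade, where pawns can move diagonally. Our count of backward steps assumes orthogonal moves, and we make no claim about those two games.

\end{document}
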